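# Sharp Long-Horizon Rates for the Followers in Linear-Quadratic Partially Observed Mean Field Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how closely the $N$ followers in the game of Si, Zheng and Shi can reproduce their mean field limit over a long horizon when each uses only his actual observation. We assume constant coefficients, nondegenerate noises, a strictly convex running cost, and stabilizability and detectability of the individual and average systems. The answer depends on one matrix $M$, which describes the population average under the limiting feedback. If $M$ is Hurwitz, the long-run mean square error per unit time is $O(1/N)$. If its rightmost eigenvalues lie on the imaginary axis, with largest Jordan block of size $m$, the smallest possible error has exact order $N^{-1/2-1/(4m)}$. If $M$ has an eigenvalue with positive real part, the exact order is $1/\log N$. The lower bounds hold for arbitrary measurable strategies and every control of the leader. In a homogeneous subclass, with a stationary terminal weight, a coercive cost for the average and no influence of the leader on the followers, the same rates govern the followers' average cost. There they are attained by linear approximate Nash equilibria.

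## 1 Introduction

Mean field game theory [9, 13] replaces a large population by a representative agent. The replacement is justified by showing that the finite population nearly reproduces the limiting trajectories and costs. For linear-quadratic (LQ) models with partial observation on a fixed horizon, see [4, 6, 14].

Si, Zheng and Shi [18] studied such a game with a leader. The followers' state average enters both their dynamics and their observations, while the leader enters their dynamics only through his expected state. For a fixed horizon $T$, Lemmas 4.1 and 4.2 of [18] give errors $O(1/N)$ for the trajectories and $O(1/\sqrt N)$ for the costs. These estimates lead to an $\varepsilon$-Stackelberg-Nash equilibrium. Two features limit their scope. The constants come from Gronwall's inequality and may grow exponentially with $T$. Also, the strategies read the observations of the limiting system, whereas the original problem provides only the actual observations.

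Horizon-uniform results are known without observation noise. Cohen and Jian [7] proved turnpike estimates that are uniform in $N$. Bayraktar and Jian [3] obtained horizon-independent convergence for LQ mean field control. Redaelli [17] treated LQ Nash systems under strong displacement monotonicity. In the other direction, an unstable mean field limit can lose its validity after a time of order $\log N$ [10]. That concerns a prescribed dynamics, and leaves open what the agents could achieve with other strategies. We know of no earlier sharp rate for this question under private observations.

Our contributions, for constant coefficients, nondegenerate noises and the usual LQ conditions (Assumption 2.1), are the following.

- When the matrix $M$ in (3.3) is not Hurwitz, we prove a long-horizon lower bound on the trajectory error. Per unit time it is of order $N^{-1/2-1/(4m)}$ in the marginal case and $1/\log N$ in the unstable case. The followers may use different nonlinear strategies, and the leader may know everything.
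- When the average system is stabilizable and detectable, we construct affine strategies that attain these orders. In the Hurwitz case they give $O(1/N)$.
- In the homogeneous subclass of Assumption 2.3, the same lower bounds hold for the followers' average cost, hence for every equilibrium. The constructed strategies attain them and have a Nash gap of at most the same order.
- A scalar example exhibits all three regimes. The logarithmic one occurs even for stable agents who interact only through their sensors.

The main tool is a comparison of two copies of the population (Lemma 4.1). It combines Girsanov's theorem, whose use for propagation of chaos is known [12], with the symmetrization of self-normalized sums [8]. The upper bounds borrow periodic control [1], low-gain feedback [15] and stabilization by a stable controller [19]. The splitting of costs into average and deviation parts is standard in mean field teams [2].

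Section 2 formulates the problem, and Section 3 derives the aggregate system. Section 4 contains the main results. Section 5 treats examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem formulation

We write $v^{(N)}=\frac1N\sum_{i=1}^Nv_i$, $|v|_Q^2=\langle Qv,v\rangle$ and $\|v\|^2=\mathbb E\int_0^T|v|^2dt$. The identity matrix is $\mathrm{Id}$. The positive constants $c,c',N_0$, and those implied by $\lesssim$, depend only on the matrices in Assumptions 2.1 and 2.3. In particular, they do not depend on $N$, $T$ or the strategies. A *stable filter* of a signal is the solution, started at zero, of a linear equation with a Hurwitz matrix driven by that signal. Its $L^2$ gain is bounded independently of $T$.

Let $w_i=(W_i,\overline W_i)$, $0\le i\le N$, be independent standard $2n$-dimensional Brownian motions. The $\mathbb R^n$-valued states and the followers' observations in [18] satisfy

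$$dx_0=[A_0x_0+B_0u_0+\bar A_0\mathbb Ex_0+C_0x^{(N)}+b_0]dt+\sigma_0dW_0+\bar\sigma_0d\overline W_0,\tag{2.1}$$

$$dx_i=[Ax_i+Bu_i+\bar A\mathbb Ex_i+Cx^{(N)}+F\mathbb Ex_0+b]dt+\sigma dW_i+\bar\sigma d\overline W_i,\tag{2.2}$$

$$dY_i=[Hx_i+\bar H\mathbb Ex_i+Ix^{(N)}+h]dt+fd\overline W_i.\tag{2.3}$$

The coefficients are bounded and deterministic, $x_0(0)=\xi_0$ and $x_i(0)=\xi$ are deterministic, and $Y_i(0)=0$. The cost of follower $i$ is quadratic. It has running weights $Q,S,R$ on his own state and control, terminal weight $G$, and further terms involving $x^{(N)}$, $x_0$ and expectations. The leader's observation and cost will play no role.

**Assumption 2.1.** The matrices $A,B,C,H,I,\sigma,\bar\sigma,f,Q,S,R,G$ are constant, and $\sigma,f$ are invertible. Moreover $R>0$, $Q-S^\top R^{-1}S>0$, $G\ge0$, $(A,B)$ is stabilizable and $(A,H)$ is detectable.

The next condition is needed only for upper bounds.

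**Assumption 2.2.** The pair $(A+C,B)$ is stabilizable and $(A+C,H+I)$ is detectable.

Put $\Omega=\sigma\sigma^\top+\bar\sigma\bar\sigma^\top$. The control and filter Riccati equations are

$$\begin{aligned}
&\dot P_t+P_tA+A^\top P_t+Q-K_t^\top RK_t=0,&&P_T=G,&&K_t=R^{-1}(B^\top P_t+S),\\
&\dot\Pi_t=A\Pi_t+\Pi_tA^\top+\Omega-L_tff^\top L_t^\top,&&\Pi_0=0,&&L_t=(\bar\sigma+\Pi_tH^\top f^{-\top})f^{-1}.
\end{aligned}$$

We use the following classical facts [5, 11]. The algebraic versions have solutions $P,\Pi>0$ whose gains $K,L$ make $A-BK$ and $A-LH$ Hurwitz, and

$$|K_t-K|\lesssim e^{-c(T-t)},\qquad |L_t-L|+|\Pi_t-\Pi|\lesssim e^{-ct}.\tag{2.4}$$

We take as given a limiting solution $(\bar x_i,\bar Y_i,\bar u_i)$ on $[0,T]$, associated with a control $\bar u_0$ of the leader, as in [18, Proposition 3.1 and Theorem 3.2]. Only two of its properties are used.

- **(L1)** Its means do not depend on $i$. Together with $\mathbb E\bar x_0$, they solve the expectations of (2.1)–(2.3), with $\mathbb E\bar x_i$ in place of $\mathbb Ex^{(N)}$.
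- **(L2)** Its centered part is the classical control and Kalman filter loop for $(A,B,H)$, with gains $K_t,L_t$, driven by $w_i$.

From his actual observation and his own control, follower $i$ can compute

$$d\hat x_i=(A\hat x_i+Bu_i)dt+Ld\nu_i,\qquad d\nu_i=dY_i-H\hat x_idt,\qquad \hat x_i(0)=\nu_i(0)=0.\tag{2.5}$$

**Definition 2.1.** A *strategy* of follower $i$ is a progressively measurable map $\phi_i$ such that $\int_0^T|\phi_i(t,y)|^2dt<\infty$ for every continuous path $y$. A *play* is a weak solution of (2.1)–(2.3) and (2.5) with $u_i(t)=\phi_i(t,\nu_i)$ and $\|u_i\|<\infty$ for $1\le i\le N$. The leader's control may be any adapted square-integrable process.

Using $\nu_i$ removes the circular dependence between control and observation, as the state decomposition in [18] does. Every Lipschitz feedback of $Y_i$ is a strategy, because (2.5) can then be solved for $Y_i$ in terms of $\nu_i$.

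The trajectory error of a play is

$$\mathcal D=\frac1N\sum_{i=1}^N\big(\|x_i-\bar x_i\|^2+\|u_i-\bar u_i\|^2\big).$$

For statements about costs we use the following subclass of the model.

**Assumption 2.3.** The data $\xi,b,h,\bar A,\bar H,F$ vanish, $G=P$, and

$$\mathcal J_i=\frac12\mathbb E\Big[\int_0^T\big(|x_i-\Gamma x^{(N)}|_Q^2+2\langle Sx_i,u_i\rangle+|u_i|_R^2\big)dt+|x_i(T)|_P^2\Big],$$

where the constant matrix $\Gamma$ satisfies $(\mathrm{Id}-\Gamma)^\top Q(\mathrm{Id}-\Gamma)-S^\top R^{-1}S>0$.

In this subclass the limiting solution with zero means exists for every $T$. Its cost is

$$J=\frac T2\operatorname{tr}(P\Omega)+\frac12\int_0^T\operatorname{tr}(K^\top RK\Pi_t)dt.$$

**Problem 2.1.** For long horizons, find the order in $N$ of the smallest values of $\mathcal D/T$ and $(\mathcal J^{(N)}-J)/T$ over all plays.

## 3 The aggregate system

### 3.1 Removal of the leader and the expectations

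Subtract from each of $x_i,Y_i,u_i,\hat x_i,\nu_i$ its expectation. We obtain a play of the *reduced system*

$$\begin{aligned}
dx_i&=(Ax_i+Bu_i+Cx^{(N)})dt+\sigma dW_i+\bar\sigma d\overline W_i,\qquad x_i(0)=0,\\
dY_i&=(Hx_i+Ix^{(N)})dt+fd\overline W_i.
\end{aligned}\tag{3.1}$$

The leader has disappeared because he enters (2.2) only through $\mathbb Ex_0$. Under Assumption 2.3, the followers' system is (3.1) itself. Unless stated otherwise, we now consider plays of (3.1), whose means need not vanish.

### 3.2 The aggregate matrix

Set $e_i=x_i-\hat x_i$, $X_i=(x_i,e_i)$ and $r_i=u_i+K\hat x_i$. Thus $r_i$ is the departure from the stationary limiting feedback. Choosing $r_i$ as a functional of $\nu_i$ is equivalent to choosing $u_i$. Define

$$\mathbb A=\begin{pmatrix}A-BK&BK\\0&A-LH\end{pmatrix},\quad
\mathbb B=\begin{pmatrix}B\\0\end{pmatrix},\quad
\Sigma=\begin{pmatrix}\sigma&\bar\sigma\\ \sigma&\bar\sigma-Lf\end{pmatrix},\quad
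\vartheta=\begin{pmatrix}\sigma&\bar\sigma\\0&f\end{pmatrix}^{-1}\begin{pmatrix}C\\I\end{pmatrix}.$$

The matrix $\mathbb A$ is Hurwitz, and

$$dX_i=(\mathbb AX_i+\mathbb Br_i+\Sigma\vartheta x^{(N)})dt+\Sigma dw_i,\qquad d\nu_i=(He_i+Ix^{(N)})dt+fd\overline W_i.\tag{3.2}$$

The average $X=X^{(N)}$ satisfies

$$dX=(MX+\mathbb Br^{(N)})dt+\Sigma dw^{(N)},\qquad
M=\begin{pmatrix}A-BK+C&BK\\C-LI&A-LH\end{pmatrix}.\tag{3.3}$$

With $\mathbb C=(I\ \ H)$, we also have

$$d\nu_i=\mathbb CXdt+H(e_i-e^{(N)})dt+fd\overline W_i.\tag{3.4}$$

The process $e_i-e^{(N)}$ is a stable filter of the noise $d(w_i-w^{(N)})$, whatever the strategies. The process $e^{(N)}$ is a stable filter of $x^{(N)}$ and $dw^{(N)}$, so

$$\|X\|^2\lesssim\|x^{(N)}\|^2+T/N.\tag{3.5}$$

Let $s(M)$ be the largest real part of an eigenvalue of $M$. If $s(M)=0$, let $m$ be the largest size of a Jordan block with eigenvalue on the imaginary axis. Define

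$$\rho_N=\begin{cases}N^{-1},&s(M)<0,\\ N^{-\frac12-\frac1{4m}},&s(M)=0,\\ 1/\log N,&s(M)>0.\end{cases}$$

**Lemma 3.1.** *Let Assumption 2.1 hold. If $l\ne0$, $lM=\lambda l$ and $\operatorname{Re}\lambda\ge0$, then $l\Sigma\ne0$. Under Assumption 2.2, $(M,\mathbb B)$ is stabilizable and $(M,\mathbb C)$ is detectable.*

*Proof.* We have $M=\mathbb A+\Sigma\vartheta(\mathrm{Id}\ \ 0)$. If $l\Sigma=0$, then $l\mathbb A=\lambda l$, which is impossible.

Now let $\operatorname{Re}\lambda\ge0$. Suppose $(l_1,l_2)M=\lambda(l_1,l_2)$ and $l_1B=0$. Then $l_2(A-LH)=\lambda l_2$, so $l_2=0$. Hence $l_1(A+C)=\lambda l_1$, and $l_1=0$.

Suppose $M(x,e)=\lambda(x,e)$ and $Ix+He=0$. Subtracting the two block rows gives $(A-BK)(x-e)=\lambda(x-e)$, so $e=x$. Hence $(A+C)x=\lambda x$ and $(H+I)x=0$, so $x=0$. The Hautus test finishes the proof. ∎

### 3.3 The law of a play

**Lemma 3.2.** *Let Assumption 2.1 hold, and put $w_i^0=w_i+\int_0^\cdot\vartheta x^{(N)}dt$. Then $X_i,\nu_i,r_i$ are causal functionals of $w_i^0$ alone. The functional giving $(e_i,\nu_i)$ is linear and does not depend on the strategies. The law of $(w_i^0)_{i=1}^N$ is $Z_T\mathbb P^0$, where $\mathbb P^0$ is Wiener measure and*

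$$Z_t=\exp\Big(\sum_i\int_0^t\langle\vartheta x^{(N)},dw_i^0\rangle-\frac N2\int_0^t|\vartheta x^{(N)}|^2ds\Big).$$

*Proof.* Equation (3.2) becomes $dX_i=(\mathbb AX_i+\mathbb Br_i)dt+\Sigma dw_i^0$ and $d\nu_i=He_idt+fd\overline W_i^0$. The equation for $e_i$ contains no control. We solve successively for $e_i,\nu_i,r_i,x_i$, which proves the first two claims.

For the last claim we use the vector form of [16, Theorem 7.7]. It states that if $d\zeta=\alpha_t(\zeta)dt+dw$, $\zeta_0=0$, and the progressively measurable drift is square-integrable in time along every path, then the law of $\zeta$ has density $\exp(\int\langle\alpha,d\zeta\rangle-\frac12\int|\alpha|^2dt)$ with respect to Wiener measure. Here the drift is continuous in time. ∎

## 4 Horizon-uniform error analysis

We first state the two main results.

**Theorem 4.1.** *Let Assumption 2.1 hold. Let $N\ge N_0$ and $T>0$, and fix a limiting solution on $[0,T]$.*

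*(i) If $s(M)\ge0$, every play of (2.1)–(2.3) satisfies*

$$\mathcal D\ge c\rho_NT-c'.$$

*(ii) Let Assumption 2.2 also hold, and let the leader use a control with $\mathbb Eu_0=\mathbb E\bar u_0$. There is an affine strategy which, used by every follower, gives*

$$\mathcal D\le c'(\rho_NT+1).$$

**Theorem 4.2.** *Let Assumptions 2.1 and 2.3 hold, and let $N\ge N_0$ and $T>0$.*

*(i) If $s(M)\ge0$, every play satisfies*

$$\frac1N\sum_i\mathcal J_i\ge J+c\rho_NT-c'.$$

*(ii) Let Assumption 2.2 also hold. There is a symmetric linear profile $u^*$, independent of $T$, such that*

$$|\mathcal J_i(u^*)-J|\le c'(\rho_NT+1),\qquad \mathcal J_i(u_i,u^*_{-i})\ge J-c'(\rho_NT+1)$$

*for every $i$ and every unilateral deviation that defines a play. In particular, $u^*$ is an $\varepsilon$-Nash equilibrium with $\varepsilon=2c'(\rho_NT+1)$.*

**Remark 4.1.** For $s(M)\ge0$, the upper and lower bounds match once $T$ exceeds a constant multiple of $1/\rho_N$. They do not conflict with the fixed-horizon estimates of [18]. They identify the best rate at which those estimates can hold uniformly in the horizon under actual observations.

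Both theorems reduce to estimates of

$$\mathcal V=\|X\|^2+\frac1N\sum_i\|r_i\|^2.$$

We need four lemmas, which are proved in the Appendix.

Fix a time $t_0$ and an integer $\ell\ge1$ with $t_0+\ell\le T$. Take two copies of a play that agree up to $t_0$ and are conditionally independent afterwards. Mark the second copy by a prime, and move the time origin to $t_0$. Write $[v]_s^2=\int_0^s|v|^2dt$ and

$$\Delta=X-X',\qquad q=r^{(N)}-r'^{(N)},\qquad E=\frac1N\sum_i[r_i-r_i']_\ell^2.$$

For a standard Brownian motion $\beta$,

$$d\Delta=(M\Delta+\mathbb Bq)dt+\sqrt{2/N}\,\Sigma d\beta,\qquad\Delta(0)=0.\tag{4.1}$$

**Lemma 4.1.** *Under Assumption 2.1, with probability at least $23/24$,*

$$[q]_s^2\le E\Big(2|\vartheta|^2[\Delta]_s^2+\frac{36s}N\Big),\qquad s=1,\dots,\ell.\tag{4.2}$$

Thus the squared gain with which the population reacts to a fluctuation is bounded by the energy of the individual departures. This holds however small the fluctuation is, down to the noise level, and requires no regularity of the strategies.

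**Lemma 4.2.** *Let Assumption 2.1 hold, $s(M)\ge0$ and $N\ge N_0$. Every play satisfies $\mathcal V\ge c\rho_NT-c'$.*

**Lemma 4.3.** *Let Assumptions 2.1 and 2.2 hold and $N\ge N_0$. There is a linear causal rule $r_i=\mathcal R\nu_i$, independent of $T$, whose play, marked by a star, satisfies*

$$\mathcal V^*\lesssim\rho_NT+1,\qquad\mathbb E|X^*(T)|^2\lesssim1.$$

*If follower $i$ alone deviates, and the starred play is driven by the same Brownian motions, then*

$$\|X-X^*\|+\|r^{(N)}-r^{*(N)}\|\lesssim N^{-3/4}(\|r_i\|+\|r_i^*\|).\tag{4.3}$$

**Lemma 4.4.** *Let Assumptions 2.1 and 2.3 hold, and put $\Theta=PC-Q\Gamma$. For every play there are processes $\delta_i$ with $\|\delta_i\|\lesssim1$ such that*

$$\begin{aligned}
2(\mathcal J_i-J)={}&\mathbb E\int_0^T\big(|r_i+K\delta_i+Ke^{(N)}|_R^2+2\langle x_i,\Theta x^{(N)}\rangle+|\Gamma x^{(N)}|_Q^2\big)dt\\
&-\frac1N\int_0^T\operatorname{tr}(K^\top RK\Pi_t)dt.
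\end{aligned}\tag{4.4}$$

*Moreover,*

$$c\mathcal V-c'(1+T/N)\le\mathcal J^{(N)}-J\le c'\big(\mathcal V+1+\mathbb E|X(T)|^2\big).\tag{4.5}$$

*Proof of Theorem 4.1.* Let $X_i^\circ=(x_i^\circ,e_i^\circ)$ solve $dX_i^\circ=\mathbb AX_i^\circ dt+\Sigma dw_i$ from zero, and put $u_i^\circ=-K(x_i^\circ-e_i^\circ)$. By (L2), the centered limiting pair is given by the same formulas with $K_t,L_t$ in place of $K,L$.

By (2.4), the differences between the coefficients have bounded $L^1$ and $L^2$ norms. Gronwall's inequality gives uniformly bounded second moments for both systems, and the difference of their states is a stable filter of the coefficient errors. Hence the centered limiting pair is within distance $\lesssim1$ of $(x_i^\circ,u_i^\circ)$ in the norm $\|\cdot\|$.

For a play of (3.1), define $\mathcal D^\circ$ like $\mathcal D$, using $(x_i^\circ,u_i^\circ)$. The process $X_i-X_i^\circ$ is a stable filter of $r_i$ and $x^{(N)}$, and $e_i-e_i^\circ$ is a stable filter of $x^{(N)}$ alone. Also,

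$$u_i-u_i^\circ=r_i-K(x_i-x_i^\circ)+K(e_i-e_i^\circ),\qquad\|x^{(N)}\|^2\lesssim\mathcal D^\circ+T/N.$$

Together with (3.5), this gives $\mathcal D^\circ\lesssim\mathcal V\lesssim\mathcal D^\circ+T/N$.

Centering does not increase mean square distances. So the centered version of any play satisfies $\mathcal V\lesssim\mathcal D+1+T/N$. Since $N\rho_N\to\infty$ when $s(M)\ge0$, Lemma 4.2 proves (i).

For (ii), add the limiting means to the zero-mean play of Lemma 4.3. By (L1), the result solves (2.1)–(2.3) with $\mathbb Ex_0=\mathbb E\bar x_0$, and its strategies are affine. Its error is $\lesssim\mathcal V^*+1$. ∎

*Proof of Theorem 4.2.* Part (i) follows from Lemma 4.2 and (4.5). By symmetry, Lemma 4.3 and (4.5) give $\mathcal J_i(u^*)\le J+c'(\rho_NT+1)$. It remains to bound the cost of a deviation from below. This will also cover $u_i=u_i^*$.

Put $a_1=\|r_i\|$, $a_2=(\rho_NT+1)^{1/2}$ and $y=\|X\|+\|r^{(N)}\|$. Lemma 4.3 gives $y\lesssim a_2+N^{-3/4}a_1$.

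By (3.2), $x_i-x^{(N)}$ is the sum of $x_i^\circ-x^{\circ(N)}$ and a stable filter of $r_i-r^{(N)}$. The first summand is a linear functional of $w_i-w^{(N)}$. The process $X^*$ is a linear functional of $w^{(N)}$, so the two are independent. Therefore (4.3) yields

$$\Big|\mathbb E\int_0^T\langle x_i,\Theta x^{(N)}\rangle dt\Big|\lesssim y^2+a_1y+\sqrt T\,N^{-3/4}(a_1+a_2).$$

Since $\rho_N\ge1/N$, we have $\sqrt T N^{-3/4}\le a_2$ and $T/N\le a_2^2$. Now (4.4) gives

$$\mathcal J_i-J\ge ca_1^2-c'\big(a_2^2+a_1a_2+N^{-3/4}a_1^2\big).$$

For large $N$, the right side is at least a negative constant times $a_2^2$. ∎

## 5 Applications to explicit models

Take scalar data satisfying Assumption 2.3, with

$$A=-1,\quad B=H=R=f=1,\quad Q=\sigma^2=3,\quad S=\Gamma=\bar\sigma=0,$$

and leave $C$ and $I$ free. Then $P=\Pi=K=L=1$. The followers' coupled Riccati equations in [18] reduce to

$$P_3=0,\qquad \dot P_2+(C-2)P_2-P_2^2+3=0,\qquad P_2(T)=1,$$

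which are solvable for every $T$. The aggregate matrix is

$$M=\begin{pmatrix}C-2&1\\C-I&-2\end{pmatrix},\qquad\operatorname{tr}M=C-4,\qquad\det M=4-3C+I.$$

Assumption 2.2 fails only on the half-line $I=-1$, $C\ge1$. Away from that half-line, the best long-run errors per unit time, in trajectories and in average cost, are as follows.

| Parameters | Error |
|---|---|
| $C<4$ and $I>3C-4$ | $O(1/N)$ |
| Boundary of this region, except $(4,8)$ | $\Theta(N^{-3/4})$ |
| $(C,I)=(4,8)$ | $\Theta(N^{-5/8})$ |
| Outside the closure of this region | $\Theta(1/\log N)$ |

Consider in particular $C=0$ and $I<-4$. The followers are stable, and their dynamics and costs are uncoupled. The strategies of [18], which read the limiting observations, give $\mathcal D=0$ and $\mathcal J_i=J$ for all $N$ and $T$. Yet every play based on the actual observations has a long-run excess average cost of at least $c/\log N$ per unit time.

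Every value of $m$ occurs. Take $n=m$ and

$$A=-\mathrm{Id},\quad B=I=R=\sigma=f=\mathrm{Id},\quad Q=3\,\mathrm{Id},\quad H=S=\Gamma=\bar\sigma=0,\quad C=\mathrm{Id}+\mathsf N,$$

where $\mathsf N$ is a nilpotent Jordan block. In the coordinates $(x,x-e)$, the matrix $M$ is block triangular, with diagonal blocks $\mathsf N$ and $-2\,\mathrm{Id}$.

## 6 Conclusion

Under Assumptions 2.1 and 2.2, the horizon-uniform accuracy of the followers' mean field approximation is decided by the rightmost spectrum of $M$. When $M$ is not Hurwitz, no nonlinear or asymmetric strategy improves the order $\rho_N$. The leader cannot help, since his expected state does not act on the followers' fluctuations.

Our lower bounds concern trajectories and costs, and we do not bound the Nash gap alone from below. Whether exact Nash equilibria attain $\rho_N$ remains open, as does the case of degenerate noise.

## Appendix

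### A.1 Proof of Lemma 4.1

Let $\mathbf P^0$ be the law of two Wiener families $(w_i^0)$ and $(w_i^{0\prime})$ that agree up to $t_0$ and have independent increments afterwards. We use the shifted time, so $Z_0$ denotes the common density at the start of the window. By Lemma 3.2, the two copies have law $\mathbf P$, whose density up to time $s$ is $Z_sZ_s'/Z_0$. Under $\mathbf P$, the increments of all $w_i,w_i'$ in the window are independent Brownian motions.

Put $\theta_\pm=\frac12\vartheta(x^{(N)}\pm x'^{(N)})$. The density factors as $Z_s^+\Lambda_s$, where

$$\begin{aligned}
Z_s^+&=Z_0\exp\Big(\sum_i\int_0^s\langle\theta_+,d(w_i^0+w_i^{0\prime})\rangle-N[\theta_+]_s^2\Big),\\
\Lambda_s&=\exp\Big(\sum_i\int_0^s\langle\theta_-,d(w_i^0-w_i^{0\prime})\rangle-N[\theta_-]_s^2\Big).
\end{aligned}$$

The process $Z^+$ is a nonnegative local martingale under $\mathbf P^0$, so $\mathbf E^0Z_s^+\le1$.

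Exchange $w_i^0$ and $w_i^{0\prime}$ for one index $i$. This preserves $\mathbf P^0$. By Lemma 3.2, it exchanges $(x_i,r_i)$ with $(x_i',r_i')$ and leaves the other followers unchanged. Hence it preserves $Z_s^+$ and changes the sign of $r_i-r_i'$.

Let $a_i$ be vectors in a real Hilbert space with $\mathsf s=\sum|a_i|^2>0$. Let $\varsigma_i$ be independent fair signs, and let $\mathcal N$ be a standard Gaussian vector in the span of the $a_i$. Then

$$\mathbb E\exp\frac{|\sum\varsigma_ia_i|^2}{4\mathsf s}
=\mathbb E\prod_i\cosh\frac{\langle\mathcal N,a_i\rangle}{\sqrt{2\mathsf s}}
\le\mathbb E\exp\sum_i\frac{\langle\mathcal N,a_i\rangle^2}{4\mathsf s}\le\sqrt2.$$

The last step is Jensen's inequality with weights $|a_i|^2/\mathsf s$.

Apply this to $a_i=r_i-r_i'$ in $L^2(0,s)$. Put $E_s=\frac1N\sum_i[r_i-r_i']_s^2\le E$ and $\Psi_s=\exp(N[q]_s^2/(4E_s))$, with $\Psi_s=1$ if $E_s=0$. Averaging over all $2^N$ exchanges gives

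$$\mathbf E[\Psi_s/\Lambda_s]=\mathbf E^0[Z_s^+\Psi_s]\le\sqrt2.$$

By Markov's inequality, outside an event of probability at most $\sqrt2e^{-4}\sum_{s\ge1}e^{-s}$,

$$\log\Psi_s\le\log\Lambda_s+4+s,\qquad s=1,\dots,\ell.\tag{A.1}$$

Under $\mathbf P$, we have $\log\Lambda=\mathcal M+\frac12\langle\mathcal M\rangle$, where $\mathcal M=\sqrt{2N}\int\langle\theta_-,d\beta\rangle$. Outside an event of probability at most $e^{-4}$, the exponential supermartingale inequality gives $\mathcal M\le\frac12\langle\mathcal M\rangle+4$ at all times. There,

$$\log\Lambda_s\le\langle\mathcal M\rangle_s+4\le\frac N2|\vartheta|^2[\Delta]_s^2+4.$$

Combining this with (A.1) proves (4.2). The total exceptional probability is less than $2e^{-4}<1/24$. ∎

### A.2 Proof of Lemma 4.2

The contribution of the window $[t_0,t_0+\ell]$ to $\mathcal V$ is at least $\frac14\mathbf E(E+[\Delta]_\ell^2)$. We choose $\ell$ so that, for every $t_0$,

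$$\mathbf E(E+[\Delta]_\ell^2)\gtrsim\ell\rho_N,\qquad\ell\rho_N\lesssim1.\tag{A.2}$$

Summing over $\lfloor T/\ell\rfloor$ disjoint windows then proves the lemma.

A centered Gaussian element $\Upsilon$ of a Hilbert space satisfies $\mathbb E|\Upsilon|^4\le3(\mathbb E|\Upsilon|^2)^2$. The Paley–Zygmund inequality therefore gives

$$\mathbb P\big(|\Upsilon|^2\ge\tfrac12\mathbb E|\Upsilon|^2\big)\ge1/12.\tag{A.3}$$

**Case $s(M)=0$.** Take $\ell=\lceil N^{1/(4m)}\rceil$. Let $\Delta^0$ solve (4.1) with $q=0$. Since $|e^{Mt}|\lesssim(1+t)^{m-1}$, Young's convolution inequality gives

$$[\Delta-\Delta^0]_\ell\lesssim\ell^m[q]_\ell.\tag{A.4}$$

Choose a left Jordan chain $l_1,\dots,l_m$ for an imaginary eigenvalue $\lambda$, with $l_1$ the eigenvector. Then

$$l_me^{Mt}\Sigma=e^{\lambda t}\Big(\frac{t^{m-1}}{(m-1)!}l_1\Sigma+\text{terms of lower degree}\Big),$$

and $l_1\Sigma\ne0$ by Lemma 3.1. Itô's isometry yields $\mathbf E[\Delta^0]_\ell^2\gtrsim\ell^{2m}/N$.

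By (A.3) and Lemma 4.1, there is an event of probability at least $1/24$ on which both (4.2) and $[\Delta^0]_\ell^2\gtrsim\ell^{2m}/N$ hold. On this event, if $E\le\epsilon\ell^{-2m}$, then (A.4) gives

$$\frac{\ell^{2m}}N\lesssim[\Delta]_\ell^2+\epsilon\Big([\Delta]_\ell^2+\frac\ell N\Big).$$

For a sufficiently small constant $\epsilon$, this implies $[\Delta]_\ell^2\gtrsim\ell^{2m}/N$. Consequently,

$$\mathbf E(E+[\Delta]_\ell^2)\gtrsim\min\{\ell^{-2m},\ell^{2m}/N\}\gtrsim N^{-1/2},$$

which is (A.2).

**Case $s(M)>0$.** Choose $\gamma\in(0,s(M))$ different from the real part of every eigenvalue. Put

$$\ell=\Big\lceil\frac{\log N}{2\gamma}\Big\rceil,\qquad[v]_*^2=\int_0^\ell e^{-2\gamma t}|v|^2dt.$$

Multiplying (4.2) by $e^{-2\gamma s}$ and summing over $s$ gives

$$[q]_*^2\lesssim E\big([\Delta]_*^2+1/N\big).\tag{A.5}$$

Let $\mathsf P_+$ and $\mathsf P_-$ be the spectral projections of $M$ to the right and left of $\operatorname{Re}\lambda=\gamma$. Define $\mathcal K(t)=e^{Mt}\mathsf P_-$ for $t>0$ and $\mathcal K(t)=-e^{Mt}\mathsf P_+$ for $t<0$. Then $|\mathcal K(t)|\lesssim e^{\gamma t-c|t|}$. Solving the two components of (4.1) forwards and backwards gives

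$$\Delta(t)=\int_0^\ell\mathcal K(t-s)\mathbb Bq(s)ds+\sqrt{2/N}\,\Xi(t)+e^{M(t-\ell)}\mathsf P_+\Delta(\ell),$$

where $\Xi(t)=\int_0^\ell\mathcal K(t-s)\Sigma d\beta_s$ and $\mathbf E[\Xi]_*^2\lesssim1$. Since $e^{-\gamma\ell}\le N^{-1/2}$,

$$[\Delta]_*\lesssim[q]_*+N^{-1/2}\big([\Xi]_*+|\Delta(\ell)|\big).\tag{A.6}$$

Next choose a left eigenvector $l$ with eigenvalue $\lambda$, $\operatorname{Re}\lambda>\gamma$. Put $\Upsilon=\int_0^\ell e^{-\lambda t}l\Sigma d\beta$. By Lemma 3.1, $\mathbf E|\Upsilon|^2\gtrsim1$. Integrating the equation for $e^{-\lambda t}l\Delta(t)$ gives

$$N^{-1/2}|\Upsilon|\lesssim[q]_*+N^{-1/2}|\Delta(\ell)|.\tag{A.7}$$

By (A.3), Lemma 4.1 and Markov's inequality, there is an event of probability at least $1/48$ on which (A.5) holds, $|\Upsilon|\ge c$ and $[\Xi]_*\le c'$. Suppose that $E+|\Delta(\ell)|^2\le\epsilon$ at a point of this event. For small $\epsilon$, (A.5) and (A.6) give $[\Delta]_*\lesssim N^{-1/2}$, and then $[q]_*\lesssim\sqrt{\epsilon/N}$. Now (A.7) gives $|\Upsilon|\lesssim\sqrt\epsilon$, a contradiction when $\epsilon$ is a sufficiently small constant. Hence

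$$\mathbf E\big(E+|\Delta(\ell)|^2\big)\gtrsim1.$$

Finally, apply variation of constants from time $t$ to time $\ell$, and average over $t\in[\ell-1,\ell]$. Since $[q]_\ell^2\le E$, we obtain

$$\mathbf E|\Delta(\ell)|^2\lesssim\mathbf E(E+[\Delta]_\ell^2)+1/N.$$

This proves (A.2) for large $N$. ∎

### A.3 Proof of Lemma 4.3

If $s(M)<0$, take $\mathcal R=0$. All claims follow because $X$ is a stable filter of $r^{(N)}$ and $dw^{(N)}$. We now assume $s(M)\ge0$.

**Step 1: sampling.** Let $\mathsf P$ be the spectral projection of $M$ onto the subspace $\mathcal X$ associated with $\operatorname{Re}\lambda\ge0$. By Lemma 3.1, the unobservable subspace lies in $\ker\mathsf P$, and the controllable subspace contains $\mathcal X$. The observability and controllability Gramians therefore provide smooth matrix functions $g,p$ with

$$\int_0^1g(t)\mathbb Ce^{Mt}dt=\mathsf P,\qquad\int_1^2e^{M(2-t)}\mathbb Bp(t)dt=\mathsf P,$$

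where $g=\mathsf Pg$.

Divide time into cycles $[2s,2s+2]$, $s=0,1,\dots$. During the first half of a cycle, follower $i$ sets $r_i=0$ and computes

$$y_{i,s}=\int_{2s}^{2s+1}g(t-2s)d\nu_i(t).$$

During the second half he uses $r_i(t)=p(t-2s)v_{i,s}$, where $v_{i,s}\in\mathcal X$ is a linear function of $y_{i,0},\dots,y_{i,s}$. Such a rule can be computed from $Y_i$, and its play is constructed cycle by cycle.

Put $\zeta_s=\mathsf PX(2s)$ and $\Phi=e^{2M}|_{\mathcal X}$. Equations (3.3) and (3.4) give

$$\zeta_{s+1}=\Phi\zeta_s+v_s^{(N)}+\chi_s,\qquad y_{i,s}=\zeta_s+\omega_{i,s}.\tag{A.8}$$

The noises do not depend on the choice of $v$. The pairs $(\chi_s,\omega_s^{(N)})$ are independent and centered, with variance $\lesssim1/N$. Since $e_i-e^{(N)}$ is a stable filter of white noise,

$$\mathbb E\Big|\sum_sa_s\omega_{i,s}\Big|^2\lesssim\sum_s|a_s|^2\tag{A.9}$$

for deterministic matrices $a_s$.

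Within a cycle, $\mathsf PX$ is controlled by $\zeta_s$, $v_s^{(N)}$ and noise of variance $\lesssim1/N$. The remaining component of $X$ is a stable filter of $r^{(N)}$ and $dw^{(N)}$. So the first two claims follow if the second moments of $\zeta_s,v_{i,s}$ are bounded and

$$\sum_{2s\le T}\mathbb E\big(|\zeta_s|^2+|v_{i,s}|^2\big)\lesssim\rho_NT+1.\tag{A.10}$$

**Step 2: the case $s(M)>0$.** Here $|\Phi|>1$. Put $\ell=\lfloor\log N/(8\log|\Phi|)\rfloor$. Take $v_{i,s}=-\Phi y_{i,s}$ when $s$ is a multiple of $\ell$, and $v_{i,s}=0$ otherwise.

After each such pulse, $\zeta_{s+1}=\chi_s-\Phi\omega_s^{(N)}$. Thus, at all times,

$$\mathbb E|\zeta_s|^2\lesssim|\Phi|^{2\ell}/N\le N^{-3/4}.$$

Each pulse has $\mathbb E|v_{i,s}|^2\lesssim1$, and there are $\lesssim1+T/\log N$ pulses. This proves (A.10).

**Step 3: the case $s(M)=0$.** We treat each complex Jordan block of $M|_{\mathcal X}$ separately. Conjugate blocks receive conjugate controllers, so the total control is real.

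On a block of size $\kappa\le m$, choose a basis in which $\Phi=\mu(\mathrm{Id}+\mathsf N)$. Here $|\mu|=1$ and $\mathsf N$ has ones on the superdiagonal. Multiplying $\zeta_s,y_{i,s},\omega_{i,s}$ by $\mu^{-s}$ and $v_{i,s},\chi_s$ by $\mu^{-s-1}$ reduces the problem to $\mu=1$. Let $\mathsf e_1,\mathsf e_\kappa$ be the first and last basis vectors.

For $\alpha>0$, choose a realization of dimension $\kappa$ with

$$\det(\lambda-\mathsf F)=(\lambda+1)^\kappa,\qquad
\mathsf H(\lambda-\mathsf F)^{-1}\mathsf G=-\frac{(\lambda+\alpha)^\kappa-\lambda^\kappa}{(\lambda+1)^\kappa}.$$

The matrix

$$\mathsf M=\begin{pmatrix}\mathsf N&\mathsf e_\kappa\mathsf H\\ \mathsf G\mathsf e_1^\top&\mathsf F\end{pmatrix}$$

has characteristic polynomial $\lambda^\kappa(\lambda+1)^\kappa+(\lambda+\alpha)^\kappa-\lambda^\kappa$. As $\alpha\to0$, exactly $\kappa$ of its roots tend to $-1$. The substitution $\lambda=\alpha\lambda'$ shows that the others equal $-\alpha(1+o(1))$. Fix $\alpha$ small enough that $\mathsf M$ is Hurwitz.

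Put $\tau=N^{-1/(4\kappa)}$. Follower $i$ uses

$$z_{i,s+1}=z_{i,s}+\tau(\mathsf Fz_{i,s}+\mathsf G\mathsf e_1^\top y_{i,s}),\qquad z_{i,0}=0,\qquad v_{i,s}=\tau^\kappa\mathsf e_\kappa\mathsf Hz_{i,s}.$$

With $\mathsf D=\operatorname{diag}(1,\tau,\dots,\tau^{\kappa-1})$, the vector $U_s=(\mathsf D^{-1}\zeta_s,z_s^{(N)})$ satisfies

$$U_{s+1}=(\mathrm{Id}+\tau\mathsf M)U_s+\begin{pmatrix}\mathsf D^{-1}\chi_s\\ \tau\mathsf G\mathsf e_1^\top\omega_s^{(N)}\end{pmatrix}.\tag{A.11}$$

For large $N$, the $s$th powers of $\mathrm{Id}+\tau\mathsf M$ and $\mathrm{Id}+\tau\mathsf F$ have norms $\lesssim e^{-c\tau s}$. Hence

$$\mathbb E|U_s|^2\lesssim\tau^{-1}\tau^{2-2\kappa}/N=\tau^{2\kappa+1}.$$

The difference $z_{i,s}-z_s^{(N)}$ evolves with matrix $\mathrm{Id}+\tau\mathsf F$ and input $\tau\mathsf G\mathsf e_1^\top(\omega_{i,s}-\omega_s^{(N)})$. By (A.9), its variance is $\lesssim\tau$. Therefore

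$$\mathbb E\big(|\zeta_s|^2+|v_{i,s}|^2\big)\lesssim\tau^{2\kappa+1}=N^{-\frac12-\frac1{4\kappa}}\le\rho_N,$$

which proves (A.10).

**Step 4: deviations.** Suppose follower $i$ deviates. Let $\varrho_j=\mathcal R\nu_j$ be the value of the rule on the actual innovation of follower $j$. Then

$$r^{(N)}=\varrho^{(N)}+q,\qquad q=(r_i-\varrho_i)/N.$$

The extra input $q$ adds to $\chi_s$ and to every $\omega_{j,s}$ a term bounded by a constant times $(\int_{2s}^{2s+2}|q|^2dt)^{1/2}$. The term added to $\omega_{j,s}$ is the same for all $j$. We extend $q$ by zero after $T$.

The $\ell^2$ gain from these terms to $(\zeta,v_j)$ is $\lesssim|\Phi|^\ell\le N^{1/8}$ in Step 2. By (A.11), it is $\lesssim\tau^{-1}\tau^{1-\kappa}=N^{1/4}$ in Step 3. Thus, pathwise and for every $j$,

$$[X-X^*]_T+[\varrho_j-r_j^*]_T\lesssim N^{1/4}[q]_T.$$

On the other hand,

$$N[q]_T\le[r_i]_T+[r_i^*]_T+[\varrho_i-r_i^*]_T.$$

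For large $N$ the last term can be absorbed, giving $[q]_T\lesssim([r_i]_T+[r_i^*]_T)/N$. This proves (4.3). ∎

### A.4 Proof of Lemma 4.4

Let $\hat e_i(t)=\mathbb E^0[e_i(t)\mid\nu_i(s),s\le t]$ and $\check e_i=e_i-\hat e_i$. Under $\mathbb P^0$, the process $\check e_i$ is the Kalman error, with covariance $\Pi_t$.

The matrix $\Pi$ solves the stationary Lyapunov equation for $e_i$ under $\mathbb P^0$, and $e_i(0)=0$. So the covariance of $e_i(t)$ is at most $\Pi$. By (2.4),

$$\mathbb E^0|\hat e_i(t)|^2\le\operatorname{tr}(\Pi-\Pi_t)\lesssim e^{-ct}.$$

Set $\delta_i=\hat e_i-\hat e^{(N)}$. This is a linear functional of $w_i^0-w^{0(N)}=w_i-w^{(N)}$. It therefore has the same law in the play as under $\mathbb P^0$, and $\|\delta_i\|\lesssim1$.

Let $\mathcal G_t$ be generated by all the $\nu_j$ and by $w^{0(N)}$ up to time $t$. Under $\mathbb P^0$, the Gaussian vector $\check e_i(t)-\check e^{(N)}(t)$ is uncorrelated with each of these past innovations, by the definition of the Kalman error. It is uncorrelated with $w^{0(N)}$ by symmetry. Hence it is independent of $\mathcal G_t$.

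The variables $r_j(t),X(t),\delta_j(t)$ and $Z_t$ are $\mathcal G_t$-measurable. So, in the play as well,

$$\check e_i(t)-\check e^{(N)}(t)\ \text{ is centered, independent of }\mathcal G_t,\text{ with covariance }(1-1/N)\Pi_t.\tag{A.12}$$

Apply Itô's formula to $|x_i|_P^2$ and complete the square. Since $u_i+Kx_i=r_i+Ke_i$,

$$2\mathcal J_i=T\operatorname{tr}(P\Omega)+\mathbb E\int_0^T\big(|r_i+Ke_i|_R^2+2\langle x_i,\Theta x^{(N)}\rangle+|\Gamma x^{(N)}|_Q^2\big)dt.$$

Substituting $e_i=(\check e_i-\check e^{(N)})+\delta_i+e^{(N)}$ and using (A.12) proves (4.4).

For (4.5), split each $(x_i,u_i)$ into its average and its deviation from the average. The cross terms vanish when summed over $i$. The deviation $x_i-x^{(N)}$ solves an uncoupled equation with noise covariance $(1-1/N)\Omega$. Completing the square for it and using (A.12) gives

$$\mathcal J^{(N)}=\Big(1-\frac1N\Big)J+\frac1{2N}\sum_i\mathbb E\int_0^T|r_i-r^{(N)}+K\delta_i|_R^2dt+\mathcal J^{\rm av},$$

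where

$$\mathcal J^{\rm av}=\frac12\mathbb E\Big[\int_0^T\big(|(\mathrm{Id}-\Gamma)x^{(N)}|_Q^2+2\langle Sx^{(N)},u^{(N)}\rangle+|u^{(N)}|_R^2\big)dt+|x^{(N)}(T)|_P^2\Big].$$

By Assumption 2.3, the running cost in $\mathcal J^{\rm av}$ is positive definite in $(x^{(N)},u^{(N)})$. Both inequalities in (4.5) now follow from (3.5), the bounds $J\lesssim T$ and $\|\delta_i\|\lesssim1$, and the identities

$$r^{(N)}=u^{(N)}+K(x^{(N)}-e^{(N)}),\qquad\frac1N\sum_i\|r_i\|^2=\|r^{(N)}\|^2+\frac1N\sum_i\|r_i-r^{(N)}\|^2.\qquad∎$$

## References

[1] B. D. O. Anderson and J. B. Moore, Time-varying feedback laws for decentralized control. *IEEE Trans. Automat. Control* 26 (1981).

[2] J. Arabneydi and A. Mahajan, Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056.

[3] E. Bayraktar and J. Jian, Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815.

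[4] A. Bensoussan, X. Feng and J. Huang, Linear-quadratic-Gaussian mean-field-game with partial observation and common noise. *Math. Control Relat. Fields* 11 (2021).

[5] F. M. Callier, J. Winkin and J. L. Willems, Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction. *Internat. J. Control* 59 (1994).

[6] T. Chen, T. Nie and Z. Wu, Indefinite linear-quadratic partially observed mean-field game. arXiv:2508.01568.

[7] A. Cohen and J. Jian, Turnpike properties in linear quadratic Gaussian N-player differential games. arXiv:2507.11632.

[8] V. H. de la Peña, T. L. Lai and Q.-M. Shao, *Self-Normalized Processes*. Springer, 2009.

[9] M. Huang, P. E. Caines and R. P. Malhamé, Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Trans. Automat. Control* 52 (2007).

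[10] D. Han-Kwan and T. T. Nguyen, Instabilities in the mean field limit. *J. Stat. Phys.* 162 (2016).

[11] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.

[12] D. Lacker, On a strong form of propagation of chaos for McKean–Vlasov equations. *Electron. Commun. Probab.* 23 (2018).

[13] J.-M. Lasry and P.-L. Lions, Mean field games. *Jpn. J. Math.* 2 (2007).

[14] M. Li, N. Li and Z. Wu, Linear-quadratic mean-field game for stochastic systems with partial observation. arXiv:2408.09652.

[15] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[16] R. S. Liptser and A. N. Shiryayev, *Statistics of Random Processes I*. Springer, 1977.

[17] D. F. Redaelli, Long-time and large-population limits of displacement monotone linear-quadratic Nash systems. arXiv:2609.31091.

[18] Y. Si, Y. Zheng and J. Shi, Linear-quadratic partially observed mean field Stackelberg stochastic differential game with applications. arXiv:2503.15803.

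[19] D. C. Youla, J. J. Bongiorno and C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10 (1974).
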